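\documentclass[oribibl]{llncs}

\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\boxtheorem}{\hfill\ensuremath{\Box}}
\newcommand{\nit}[1]{\mathit{#1}}
\newcommand{\IC}{\nit{IC}}
\newcommand{\CQA}{\nit{CQA}}
\newcommand{\PQA}{\nit{PQA}}
\newcommand{\Yes}{\nit{Yes}}
\newcommand{\No}{\nit{No}}
\newcommand{\Root}{\nit{Root}}
\newcommand{\Th}{\Theta_2^P}
\newcommand{\K}{\mathcal{K}}
\newcommand{\rt}{\nit{right}}
\newcommand{\dn}{\nit{down}}
\newenvironment{proofof}[1]{\par\medskip\noindent\textbf{Proof of #1:}\ }{\boxtheorem\par}

\title{Complexity of Consistent Query Answering under Cardinality-Based
Repairs: Denial Constraints Realize Every Nontrivial Degree in $\Th$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Under the cardinality-based repair semantics, Consistent Query Answering
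(CQA) asks whether a query holds in all the consistent databases that differ
from a given one in the fewest tuples. Lopatenko and Bertossi proved that, for
denial constraints and ground atomic queries, its data complexity is at most
$\Th=P^{\nit{NP}(\log(n))}$, and that this bound is attained. We determine all
the complexities that are attained. Every language in $\Th$, other than the
empty and the full one, is equivalent under logspace many-one reductions to
CQA for a fixed ground atom and a fixed finite set of denial constraints. The
constraints depend on the language and contain self-joins, but they are
connected, have no constants and no comparisons, and use predicates of arity
at most five. The same holds for truth in some repair. In particular, there
are such CQA problems complete for $\nit{NL}$, $P$, $\nit{NP}$, $\nit{coNP}$
and each level of the Boolean hierarchy, and one equivalent to graph
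isomorphism. The main tool is a construction by which denial constraints,
through the sizes of their repairs, verify counting conditions on the database
that is being repaired.
\end{abstract}

\section{Introduction}

A database that violates its integrity constraints (ICs) can still be queried
in a meaningful way. Consistent Query Answering (CQA) accepts an answer when
it holds in every \emph{repair}, that is, in every consistent instance that is
as close as possible to the given one \cite{abc}. Denial constraints forbid
certain combinations of tuples, so their repairs are obtained by deletions.
The \emph{S-repairs} are the consistent subinstances that are maximal under
inclusion, and the \emph{C-repairs} are those of maximum cardinality. This
paper is about C-repairs. Since they are chosen by size, they allow very plain
constraints to count.

\begin{example}\label{ex:count}
Take predicates $E(\cdot,\cdot)$, $K(\cdot)$ and a nullary $\Yes$, with the
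denial constraints $\forall xy\,\neg(E(x,y)\wedge K(x))$ and
$\forall xy\,\neg(\Yes\wedge E(x,y))$. The only C-repair of
$\{\Yes,K(a),E(a,b)\}$ is $\{\Yes,K(a)\}$. If $E(a,c)$ is added, then
$\{E(a,b),E(a,c)\}$ becomes a second C-repair. In general, if $\Yes$ is in the
instance, then it is in all C-repairs iff for each constant $a$ there are at
most as many tuples $E(a,\cdot)$ as tuples $K(a)$. Thus the query $\Yes$ tests
a functional dependency together with an inclusion dependency. \boxtheorem
\end{example}

For denial constraints and ground atomic queries, CQA under S-repairs takes
polynomial time in the size of the data \cite{cm}. Lopatenko and Bertossi
proved that under C-repairs it is complete for $\Th=P^{\nit{NP}(\log(n))}$
\cite[Theorem 1]{lb}. This identifies the hardest member of an infinite family
of problems, which has one member for each choice of constraints and query. It
leaves open what the complexities of the other members can be.

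Later work has gone in two directions. Worst-case bounds for C-repairs have
been extended to ontologies given by existential rules \cite{lmv}. For the
related problem of finding the size of a C-repair, there are dichotomies
between polynomial time and $\nit{NP}$-hardness. They cover functional
dependencies \cite{lkr}, a single comparison-free denial constraint without
self-joins \cite{fgim}, and, under bag semantics, comparison-free denial
constraints on one binary relation \cite{bs}. For S-repairs, the
classification of CQA problems has been related to that of constraint
satisfaction problems \cite{fontaine,lw}. We know of no earlier description of
the complexities that CQA under C-repairs can have for general denial
constraints.

We give an exact description. \emph{Up to logspace many-one equivalence, the
nontrivial CQA problems under C-repairs, for a fixed ground atom and a fixed
finite set of denial constraints, are precisely the nontrivial problems in
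$\Th$} (Theorem~\ref{thm:main}). The completeness theorem of \cite{lb}
corresponds to the top degree. Like the hardness proof in \cite{lb}, our
construction needs neither constants nor comparisons in the constraints.
Unlike that proof, which uses one constraint, it uses a large set of them.

The model for this kind of statement is the theorem of Feder and Vardi that
certain fragments of existential second-order logic contain a problem
equivalent to each problem in $\nit{NP}$ \cite{fv}; see also \cite{bm}. From
there we take the idea of laying out a computation on a grid inside the input.
The difficulty is the reduction \emph{from} CQA to the given language. It has
to handle every database, including those that encode no computation, and it
cannot afford to compute their repairs.

\begin{example}\label{ex:obstacle} (example \ref{ex:count} continued)
The test restricts the $E$-tuples, but a repair that contains $\Yes$ has lost
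all of them, so it cannot also use them in a computation. There is a general
obstacle behind this. Suppose that an atom belongs to all C-repairs of $D$,
and let $D_0$ be one of them. If $D_0\subseteq D'\subseteq D$, then every
C-repair of $D'$ is a C-repair of $D$, and so it contains the atom. Hence no
denial constraints can accept an encoding $D$ and reject the damaged encodings
between $D_0$ and $D$. \boxtheorem
\end{example}

We get around this by making some damaged encodings negative instances and the
others positive instances, in such a way that the two kinds are easy to tell
apart. Each tuple is stored as a block of ten tuples, which a repair can read
in two different ways. Two families of repairs compete, and the outcome is
in doubt only if every block is complete or has no effect.

Section~\ref{sec:count} represents every problem in $\Th$ as CQA on databases
that are required to satisfy \emph{counting constraints}.
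Section~\ref{sec:elim}, which contains the main construction, shows that
denial constraints alone can take over this requirement.
Section~\ref{sec:main} derives the theorem and its consequences. It also shows
that the analogous statement for the size of a C-repair is false unless
$\mathrm{E}=\mathrm{NE}$. All proofs are in the Appendix. Throughout,
databases are sets of unweighted tuples, and complexity means data complexity.
For standard facts of complexity theory we refer to \cite{papa}.

\section{Preliminaries}

A \emph{schema} is a finite set of predicates with arities. An
\emph{instance} is a finite set of ground atoms, or \emph{tuples}, over the
schema and an infinite domain of constants. We allow nullary predicates in the
constructions, and remove them in Section~\ref{sec:main}.

\begin{definition}\em
A \emph{denial constraint} is a sentence
$\forall\bar x\,\neg(A_1\wedge\dots\wedge A_m\wedge\gamma)$ with $m\geq1$,
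database atoms $A_i$, and a conjunction $\gamma$ of comparisons that can be
evaluated in polynomial time. It is \emph{pure} if it has no comparisons and
no constants. It is \emph{connected} if its atoms cannot be split into two
nonempty groups without a common variable. \boxtheorem
\end{definition}

We omit the universal quantifiers. Let $\IC$ be a finite set of denial
constraints. Every subset of an instance that satisfies $\IC$ satisfies it
too. So the consistent instances that minimize the cardinality of the
symmetric difference with $D$ are subsets of $D$, and we can define them as
follows.

\begin{definition}\em
A \emph{C-repair} of $D$ wrt $\IC$ is a subset of $D$ that satisfies $\IC$ and
has the largest possible size, denoted $\mu_{\IC}(D)$. For a first-order
sentence $Q$, evaluated over the active domain, $\CQA(Q,\IC)$ is the set of
instances $D$ such that $Q$ is true in every C-repair of $D$. The problem of
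\emph{possible query answering}, $\PQA(Q,\IC)$, is defined with ``some'' in
place of ``every''. \boxtheorem
\end{definition}

For a ground atom $Q$, we have $D\in\CQA(Q,\IC)$ iff
$\mu_{\IC}(D\smallsetminus\{Q\})<\mu_{\IC}(D)$. If each constraint consists of
two atoms with different predicates, then the C-repairs are the maximum
independent sets of the \emph{conflict graph}, which joins two tuples when
together they violate a constraint. Our graphs are undirected and have no
loops. We write $\alpha(G)$ for the size of a maximum independent set of $G$,
and call a vertex \emph{certain} if it lies in all such sets.

The class $\Th$ consists of the languages decidable in polynomial time with
$O(\log n)$ calls to an $\nit{NP}$ oracle. It is closed under complement. The
classes $\mathrm{E}$ and $\mathrm{NE}$ are deterministic and nondeterministic
time $2^{O(n)}$. A problem is \emph{nontrivial} if it has both positive and
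negative instances. We write $A\leq B$ if a logspace machine, given an
instance of $A$, either answers it correctly or outputs an instance of $B$
with the same answer. For nontrivial $B$ this is ordinary logspace many-one
reducibility, because an answer can be replaced by a fixed instance. We write
$A\equiv B$ if $A\leq B$ and $B\leq A$. The equivalence classes are the
\emph{degrees}. Finally, $[\psi]$ is $1$ if the condition $\psi$ holds, and
$0$ otherwise.

\section{Complexity of CQA with Counting Constraints}\label{sec:count}

We begin with a problem in which the input can be required to be well formed.
The requirements are inclusion dependencies that take multiplicities into
account.

\begin{definition}\label{def:count}\em
A \emph{counting constraint} is an expression
\[
R_1[\bar\imath_1]+\dots+R_p[\bar\imath_p]\ \leq\
R'_1[\bar\jmath_1]+\dots+R'_q[\bar\jmath_q],
\]
where $p,q\geq0$, no predicate occurs twice on the same side, and each
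predicate is followed by a list of $k$ distinct attribute positions, with the
same $k\geq0$ throughout. An instance satisfies it if, for every $k$-tuple
$\bar c$ of constants, the number of tuples over $R_1,\dots,R_p$ with
projection $\bar c$ on the listed positions is at most the corresponding
number for $R'_1,\dots,R'_q$. An equation stands for two inequalities. For
finite sets $\Sigma$ of denial constraints and $\Phi$ of counting constraints,
let
$\CQA(Q,\Sigma\mid\Phi):=\{D\in\CQA(Q,\Sigma) : D\models\Phi\}$. \boxtheorem
\end{definition}

Note that $\Phi$ is a condition on the input $D$, and not on its repairs. We
need two facts about graphs. The first is the hardness result
\cite[Proposition 4]{lb}, in the logspace form that we require. Our proof of
it follows known arguments \cite{krentel,sv}.

\begin{lemma}\label{lem:graph}\em
For every $L\in\Th$ there is a logspace function that maps a word $x$ to a
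graph $G_x$ with vertices $1,\dots,k$, for some $k\geq1$, such that $x\in L$
iff vertex $1$ is certain in $G_x$. \boxtheorem
\end{lemma}

The second is a version of the familiar device of splitting a vertex into a
subdivided tree.

\begin{lemma}\label{lem:trees}\em
Let $H$ be obtained from a forest $F$ by subdividing every edge once, and then
adding some edges between vertices of $F$ that lie in different trees. Let $G$
have the trees of $F$ as vertices, two of them being adjacent iff an added
edge joins them. A vertex of $F$ is certain in $H$ iff its tree is certain in
$G$. \boxtheorem
\end{lemma}

A database that represents $G_x$ will also contain evidence that this graph
was computed from $x$. The evidence is a tiling.

\begin{definition}\em
A \emph{tile} $T$ has colors $n(T),e(T),s(T),w(T)$ on its north, east, south
and west sides, and may carry one of the \emph{marks} $\circ$ and $\bullet$.
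One color, $\#$, is distinguished. A \emph{picture} is a nonempty rectangular
array of tiles in which touching sides have the same color, and a side has
color $\#$ iff it is on the outer boundary. A picture $\Pi$ is \emph{proper}
if every row has at most one $\circ$, and every row with a $\bullet$ has a
$\circ$. Its graph $G(\Pi)$ has the column numbers as vertices, and an edge
$\{u,v\}$ whenever some row has $\circ$ in column $u$ and $\bullet$ in column
$v$. \boxtheorem
\end{definition}

\begin{lemma}\label{lem:tiles}\em
For every logspace function $x\mapsto G_x$ as in Lemma~\ref{lem:graph}, there
is a finite set $\mathcal T$ of tiles with the following properties.
\begin{itemize}
\item[(a)] If $e(T)=w(T')\neq\#$, then $n(T)=\#$ iff $n(T')=\#$, and
$s(T)=\#$ iff $s(T')=\#$. If $s(T)=n(T')\neq\#$, then the same holds for the
west sides and for the east sides.
\item[(b)] Every picture $\Pi$ over $\mathcal T$ is proper. From its first
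row, a word $x(\Pi)$ can be computed in logspace such that $G(\Pi)$ and
$G_{x(\Pi)}$ have the same edges.
\item[(c)] Given $x$, a picture $\Pi$ with $x(\Pi)=x$ can be computed in
logspace. \boxtheorem
\end{itemize}
\end{lemma}

We now turn pictures into databases. Each $T\in\mathcal T$ becomes a predicate
of arity four. Its attributes stand for the northwest, northeast, southwest
and southeast corners of a cell, in this order. There are also nine
\emph{graph predicates}: the nullary $\Root$, the unary $\nit{Row}$,
$\nit{Col}$, $\nit{Join}$, $\nit{Stem}$, $\nit{Tip}$, $\nit{Top}$, and the
binary $\nit{Hor}$, $\nit{Ver}$. The set $\Sigma_0$ contains the denial
constraint $\neg(A\wedge B)$ for every two consecutive atoms $A,B$ in one of
the following five lists:
\[
\begin{array}{l}
\nit{Row}(x),\ \nit{Hor}(x,y),\ \nit{Row}(y);\\
\nit{Col}(x),\ \nit{Ver}(x,y),\ \nit{Col}(y);\\
\nit{Row}(x),\ \nit{Join}(x),\ \nit{Col}(x);\\
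\nit{Row}(x),\ \nit{Stem}(x),\ \nit{Tip}(x),\ \nit{Col}(x);\\
\Root,\ \nit{Top}(x),\ \nit{Col}(x).
\end{array}
\]
The set $\Phi_{\mathcal T}$ consists of the equations below. The sums are over
$T\in\mathcal T$, and $\gamma$ ranges over the colors other than $\#$.
\begin{gather}
\nit{Row}[1]=\nit{Col}[1]=\sum_T T[1],\label{eq:name}\\
\sum_{e(T)=\gamma}T[2,4]=\sum_{w(T)=\gamma}T[1,3],\qquad
\sum_{s(T)=\gamma}T[3,4]=\sum_{n(T)=\gamma}T[1,2],\label{eq:match}\\
\nit{Hor}[1,2]=\sum_{e(T)\neq\#}T[1,2],\qquad
\nit{Ver}[1,2]=\sum_{s(T)\neq\#}T[1,3],\label{eq:links}\\
\nit{Join}[1]=\sum_{T\text{ has }\circ}T[1],\qquad
\nit{Stem}[1]=\nit{Tip}[1]=\sum_{T\text{ has }\bullet}T[1],\label{eq:marks}\\
\nit{Top}[1]=\sum_{n(T)=w(T)=\#}T[1],\qquad
\nit{Top}[\,]=\Root[\,].\label{eq:top}
\end{gather}
An instance that satisfies these equations may contain more than a picture,
for example a tiled torus. The additional material turns out not to affect the
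query $\Root$.

\begin{lemma}\label{lem:rect}\em
Every instance $D\models\Phi_{\mathcal T}$ with $\Root\in D$ determines a
picture $\Pi(D)$, whose first row is computable from $D$ in logspace, such
that $D\in\CQA(\Root,\Sigma_0)$ iff vertex $1$ is certain in $G(\Pi(D))$.
Conversely, from a picture $\Pi$ one can compute in logspace such an instance
$D$ with $\Pi(D)=\Pi$. \boxtheorem
\end{lemma}

Combining the lemmas gives the first half of our result.

\begin{proposition}\label{prop:count}\em
For every $L\in\Th$ there is a finite set of tiles $\mathcal T$ such that
$L\equiv\CQA(\Root,\Sigma_0\mid\Phi_{\mathcal T})$. \boxtheorem
\end{proposition}

\section{Elimination of Counting Constraints}\label{sec:elim}

In this section we fix any schema $\mathcal D$ with a nullary predicate $Q$, a
finite set $\Sigma$ of pure denial constraints, and a finite set $\Phi$ of
counting constraints. The goal is an ordinary CQA problem that is equivalent
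to $\CQA(Q,\Sigma\mid\Phi)$.

\subsection{Blocks}

We use ten \emph{tags}, of four kinds:
\[
\mathsf a_1,\mathsf a_2,\mathsf a_3,\mathsf a_4,\qquad
\mathsf b_1,\mathsf b_2,\qquad
\mathsf r_1,\mathsf r_2,\mathsf r_3,\qquad \mathsf t.
\]
For each predicate $R$ of $\mathcal D$ and each tag $\tau$ there is a new
predicate $R^\tau$ of the same arity. An instance $D$ over these predicates is
a \emph{tagged instance}. For a ground atom $f=R(\bar c)$ over $\mathcal D$,
its \emph{block} in $D$ is $D_f:=\{\tau: R^\tau(\bar c)\in D\}$. For a set $X$
of tags, $a,b,r,t$ denote its numbers of tags of the four kinds.

\begin{definition}\label{def:rules}\em
The \emph{rules} $Y$, $N$ and $I$ say which sets of tags are \emph{admitted}
and which are \emph{selecting}:
\begin{center}
\begin{tabular}{c|l|l}
rule~&~admitted&~selecting\\ \hline
$Y$&~$b\leq1$ and $r=0$&~$a\geq3$ and $b\geq1$\\ \hline
$N$&~$a\leq1$ and $t=0$&~$a\geq1$ and $b+r\geq2$\\ \hline
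$I$&~(i) $b\leq1$ and $r=0$, or&~$a\geq3$ and $b\geq1$\\
&~(ii) $a\leq3$ and $r=0$, or&\\
&~(iii) $a+t\leq4$, $b\leq1$ and $r\leq1$~&
\end{tabular}
\end{center}
For a rule $M$, let $M^1(X)$ be the largest size of an admitted subset of $X$,
and let $M^0(X)$ be the largest size of an admitted subset of $X$ that is not
selecting. \boxtheorem
\end{definition}

A repair will follow one rule and keep an admitted part of every block. If the
part kept from $D_f$ is selecting, then $f$ counts as present for the purposes
of $\Sigma$. Rule $Y$ supports the answer \emph{yes}, and rule $N$ supports
the answer \emph{no}. Rule $I$ is an inspector, which does better than $Y$ on
certain damaged blocks.

We call $X$ \emph{regular} if $b=2$ implies $a=4$, and $r\geq1$ implies $a=4$
and $t=1$. We call it \emph{full} if it has all ten tags, and
\emph{negligible} if $a\leq1$, $b\leq1$ and $r=t=0$. Full sets and negligible
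sets, including the empty set, are regular.

\begin{lemma}\label{lem:block}\em
Let $X$ be a set of tags. The following hold for both $i=0$ and $i=1$.
\begin{itemize}
\item[(a)] If $X$ is not regular, then $I^i(X)>Y^i(X)$.
\item[(b)] If $X$ is regular, then $I^i(X)=Y^i(X)$.
\item[(c)] If $X$ is full, then $N^i(X)=Y^i(X)=5+i$. If $X$ is negligible,
then $N^i(X)=Y^i(X)=|X|$. For every other regular $X$, $N^i(X)<Y^i(X)$.
\boxtheorem
\end{itemize}
\end{lemma}

What matters is that the outcome of each comparison is the same for $i=0$ and
for $i=1$. Because of this, a damaged block decides the competition between
two rules, and we do not need to know which atoms an optimal solution selects.

\subsection{The denial constraints}

For a tagged instance $S$ and a rule $M$, let $\nit{sel}_M(S)$ be the set of
atoms $f$ for which $S_f$ is selecting. Let $\K_M$ be the class of tagged
instances $S$ such that $M$ admits every block of $S$ and
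$\nit{sel}_M(S)\models\Sigma$. For $M=N$ we require in addition that
$Q\notin\nit{sel}_N(S)$.

Each $\varphi\in\Phi$ gets an inspector of its own, which works as in
Example~\ref{ex:count}. The \emph{left tuples} for $\varphi$ are the tuples
over the predicates $R^{\mathsf r_1}$ with $R$ on the left side of $\varphi$.
The \emph{right tuples} are those over the predicates $R^{\mathsf t}$ with $R$
on the right side. Each of them has a projection, on the positions that
$\varphi$ lists for it. A tagged instance \emph{passes} $\varphi$ if, for each
$\bar c$, it has at most as many left tuples as right tuples with projection
$\bar c$. The class $\K_\varphi$ consists of the tagged instances $S$ such
that $S$ without its left tuples is in $\K_Y$, and no left tuple of $S$ has
the same projection as a right tuple of $S$.

For a tagged instance $D$, let $\mu_Y(D)$, $\mu_N(D)$, $\mu_I(D)$ and
$\mu_\varphi(D)$ be the largest sizes of subsets of $D$ in the respective
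classes. Let $D^*:=\{f: D_f\text{ is full}\}$, which is an instance over
$\mathcal D$.

\begin{lemma}\label{lem:values}\em
For every tagged instance $D$:
\begin{itemize}
\item[(a)] $\mu_I(D)\geq\mu_Y(D)$, with equality iff all blocks of $D$ are
regular.
\item[(b)] $\mu_\varphi(D)\geq\mu_Y(D)$, with equality iff $D$ passes
$\varphi$.
\item[(c)] If all blocks are regular, then $\mu_N(D)\leq\mu_Y(D)$, with
equality iff all blocks are full or negligible and $D^*\notin\CQA(Q,\Sigma)$.
\boxtheorem
\end{itemize}
\end{lemma}

Finally, we add nullary predicates $\Yes$ and $\No$, and write $S^\circ$ for
$S\smallsetminus\{\Yes,\No\}$. Let $\K$ be the class of instances $S$ that
satisfy at least one of the following:
\begin{itemize}
\item $S^\circ\in\K_Y$ and $\No\notin S$;
\item $S^\circ\in\K_N$ and $\Yes\notin S$;
\item $S^\circ\in\K_I\cup\bigcup_{\varphi\in\Phi}\K_\varphi$ and
$\Yes,\No\notin S$.
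\end{itemize}

\begin{proposition}\label{prop:elim}\em
From $\mathcal D$, $Q$, $\Sigma$ and $\Phi$ one can compute a finite set $\IC$
of pure denial constraints whose consistent instances are exactly those in
$\K$. It satisfies $\CQA(\Yes,\IC)\equiv\CQA(Q,\Sigma\mid\Phi)$. \boxtheorem
\end{proposition}

\section{The Degrees of CQA under the C-Repair Semantics}\label{sec:main}

Two small transformations remain. The first passes from certain to possible
answers. It is in the spirit of the gadgets in \cite[Lemmas 1 and 2]{lb}, but
here the equivalence has to cover all instances of the enlarged schema.

\begin{lemma}\label{lem:poss}\em
Let $\IC$ be a finite set of pure denial constraints, and let $\Yes$ be a
nullary predicate with $\{\Yes\}\models\IC$. There are a finite set $\IC'$ of
pure denial constraints and a nullary predicate $\nit{Pos}$ such that
$\PQA(\nit{Pos},\IC')$ is equivalent to the complement of $\CQA(\Yes,\IC)$.
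\boxtheorem
\end{lemma}

The second removes nullary predicates and makes the constraints connected.

\begin{lemma}\label{lem:slice}\em
Let $\IC$ be a finite set of pure denial constraints, $Q$ a nullary predicate,
and $c$ a constant. Give every predicate a new first attribute, and obtain
$\IC^+$ by placing the same new variable in this attribute in all atoms. Then
$\IC^+$ is pure and connected, $\CQA(Q(c),\IC^+)\equiv\CQA(Q,\IC)$, and
$\PQA(Q(c),\IC^+)\equiv\PQA(Q,\IC)$. \boxtheorem
\end{lemma}

Together with Propositions~\ref{prop:count} and~\ref{prop:elim}, these lemmas
yield the main result.

\begin{theorem}\label{thm:main}\em
For a nontrivial language $L\subseteq\{0,1\}^*$, the following conditions are
equivalent, where $\equiv$ is logspace many-one equivalence and repairs are
C-repairs.
\begin{itemize}
\item[(a)] $L\in\Th$.
\item[(b)] $L\equiv\CQA(Q,\IC)$ for a first-order sentence $Q$ and a finite
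set $\IC$ of denial constraints.
\item[(c)] $L\equiv\CQA(Q,\IC)$ for a ground atom $Q$ and a finite set $\IC$
of pure connected denial constraints, over predicates of arities between one
and five.
\item[(d)] $L\equiv\PQA(Q,\IC)$ for some $Q$ and $\IC$ of the kind described
in (c). \boxtheorem
\end{itemize}
\end{theorem}

So first-order queries, comparisons, constants in the constraints and larger
arities produce no further degrees. Choosing particular languages gives the
following.

\begin{corollary}\label{cor:degrees}\em
Among the problems $\CQA(Q,\IC)$ of Theorem~\ref{thm:main}(c) there are
logspace-complete problems for $\nit{NL}$, $P$, $\nit{NP}$, $\nit{coNP}$,
every level of the Boolean hierarchy over $\nit{NP}$, and $\Th$. One of them
is equivalent to graph isomorphism. If $P\neq\nit{NP}$, one of them is in
$\nit{NP}$ and is neither in $P$ nor $\nit{NP}$-complete. \boxtheorem
\end{corollary}

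The construction is effective, which limits what can be recognized by
inspecting the constraints.

\begin{corollary}\label{cor:undec}\em
From a Turing machine $U$ one can compute $Q$ and $\IC$ as in
Theorem~\ref{thm:main}(c) such that $\CQA(Q,\IC)$ is $\Th$-complete if $U$
halts on the empty input, and decidable in logspace otherwise. Hence, if
$P\neq\nit{NP}$, it is undecidable whether $\CQA(Q,\IC)$ is in $P$, and also
whether it is $\Th$-complete. \boxtheorem
\end{corollary}

The dichotomies mentioned in the introduction concern the size of a C-repair,
whose decision version is
$\nit{Size}(\IC):=\{(D,k):\mu_{\IC}(D)\geq k\}\in\nit{NP}$. One might expect
these problems to realize all nontrivial degrees in $\nit{NP}$. However, they
are self-reducible, and Berman's pruning argument \cite{berman} applies to
them. Bodirsky and Guzm\'an-Pro \cite{bg} proved a limitation of the same kind
for extensional existential second-order logic.

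\begin{proposition}\label{prop:size}\em
If $\mathrm{E}\neq\mathrm{NE}$, then some nontrivial language in $\nit{NP}$ is
not polynomial-time many-one equivalent to $\nit{Size}(\IC)$ for any finite
set $\IC$ of denial constraints. \boxtheorem
\end{proposition}

By Theorem~\ref{thm:main}, this language is nevertheless equivalent to a CQA
problem. Under the same assumption, then, CQA has degrees inside $\nit{NP}$
that no repair size problem has.

\section{Conclusions}

Membership in $\Th$ is the only restriction on the logspace degree of a
nontrivial CQA problem under C-repairs and denial constraints. This is already
so for one ground atom and pure connected constraints, and it holds for both
certain and possible answers. A classification of these problems up to
logspace equivalence would therefore be a classification of all of $\Th$.

Our sets of constraints are large, depend on the language, and use self-joins.
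We do not know whether a single denial constraint, or a set of constraints
with two atoms each, can realize every nontrivial degree. The theorem concerns
a fixed query, and other atoms over the same schema may be harder to answer.
The proof also relies on every tuple having the same cost, so it does not
apply to the weighted semantics of \cite{lb} when the weights are part of the
input.

\section{Appendix: Proofs}

\begin{proofof}{Lemma \ref{lem:graph}}
Take a machine that decides $L$ with a SAT oracle. We may assume that,
whatever answers it receives, it runs in polynomial time and makes exactly
$h=c\lceil\log(|x|+2)\rceil$ calls, for a constant $c$. Call
$z\in\{0,1\}^h$ \emph{sound} if, in the run on $x$ with answers $z$, every
formula that receives the answer $1$ is satisfiable. Read $z$ as a binary
number with the first answer most significant. The string $z^*$ of correct
answers is sound. A larger string is not, as its first difference from $z^*$
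shows.

For $0\leq j<2^h$, let $B(x,j)$ say that some $z\geq j$ is sound, and let
$A(x,j)$ say that some $z\geq j$ is sound and leads to acceptance. Both
predicates are in $\nit{NP}$, and $A$ implies $B$. If $x\in L$, they agree for
all $j$. If $x\notin L$, they differ at $j=z^*$. So $x\in L$ iff
$\sum_j[A(x,j)]\geq\sum_j[B(x,j)]$.

The \emph{join} of two graphs is their disjoint union together with all edges
between them. The standard logspace reductions through 3SAT \cite{papa} turn
each statement $\psi$ of the form $A(x,j)$ or $B(x,j)$ into a graph $F$ and a
number $p\geq1$, the number of clauses, such that $\alpha(F)\leq p$, with
equality iff $\psi$ holds. The join of $F$ with $p-1$ isolated vertices has
independence number $p-1+[\psi]$. Take the disjoint unions of these graphs
over $j$, separately for $A$ and for $B$, and add isolated vertices to one of
the unions to make up the difference between the two sums of the numbers
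$p-1$. This gives graphs $G_A,G_B$ with $x\in L$ iff
$\alpha(G_A)\geq\alpha(G_B)$.

Add an isolated vertex, numbered $1$, to $G_A$, and let $G_x$ be the join of
the result with $G_B$. A largest independent set with vertex $1$ has size
$\alpha(G_A)+1$, and a largest one without it has size
$\max(\alpha(G_A),\alpha(G_B))$. Thus $1$ is certain iff $x\in L$. There are
polynomially many $j$, and all the steps take logarithmic space.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:trees}}
Call the vertices of $F$ \emph{original}, and the subdividing vertices
\emph{links}. Consider a tree with $k$ links and an independent set $J$ of
$H$. If $J$ contains all $k+1$ original vertices of the tree, it contains none
of its links. Otherwise, root the tree at an original vertex outside $J$, and
pair each link with its child. The $k$ pairs cover all vertices but the root,
so $J$ has at most $k$ vertices in the subdivided tree.

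The trees all of whose original vertices are in $J$ are independent in $G$.
Conversely, given an independent set of $G$, the original vertices of its
trees and the links of all other trees are independent in $H$. Hence
$\alpha(H)=\lambda+\alpha(G)$, where $\lambda$ is the total number of links.
The same argument, for the sets that avoid an original vertex $q$ of a tree
$F_q$, gives $\alpha(H-q)=\lambda+\alpha(G-F_q)$. A vertex is certain iff its
removal lowers $\alpha$, and the claim follows.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:tiles}}
\emph{The machine.} We may assume that the logspace machine for $G_x$ produces
the edges one at a time, each as a pair of binary numbers on its work tape. We
simulate it by a deterministic one-tape machine $Z$ with cells $1,2,\dots$.
The machine $Z$ starts in state $q_0$ on cell $1$, with tape contents
$\triangleright x$ followed by blanks, and never moves to the left of cell
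$1$. It leaves the input unchanged on one track. Other tracks, initially
empty, hold the simulated work tape, a pointer to the input position, an
auxiliary pointer, and the marks. To simulate a step, $Z$ walks to the input
pointer and back.

When an edge $\{u,v\}$ is produced, $Z$ finds cell $u$ by advancing the
auxiliary pointer while counting down on the work track, and marks this cell
with $\circ$. It marks cell $v$ with $\bullet$ in the same way. It then erases
the $\bullet$, erases the $\circ$, and resumes the simulation. So every
configuration has at most one $\circ$, has a $\bullet$ only if it has a
$\circ$, and the pairs of simultaneously marked cells are exactly the edges of
$G_x$.

The machine halts in polynomial time. At any moment, its tape differs from the
initial one only in the first $O(\log(|x|+2))$ cells and in a bounded number
of other cells. Given $x$, a configuration is therefore described by
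logarithmically many bits, and the run can be replayed in logspace.

\emph{Tables.} A \emph{table} for $x$ is a rectangular array of width greater
than $|x|$ whose rows show the successive configurations of $Z$ on $x$, such
that the head stays inside the array and the last row is halting. A halting
configuration counts as its own successor. Each entry is a tape symbol, paired
with the state if the head is on it. By the preceding paragraph, the smallest
table for $x$ can be computed in logspace.

We describe tables by their windows, as in the proof of the Cook--Levin
theorem. Surround an array with a frame of new symbols $\bot$. A $3\times3$
window whose center is not $\bot$ is \emph{legal} if the following hold.
\begin{enumerate}
\item Its $\bot$-entries form a union of outer rows and outer columns of the
window.
\item Suppose that the entry above the center is $\bot$. If the entry to the
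left is also $\bot$, then the center is $(q_0,\triangleright)$. If not, the
center is $0$, $1$ or a blank, and it is a blank if the entry to the left is.
\item If the entry above the center is not $\bot$, then the center results
from the three entries in the top row by one step of $Z$, where $\bot$ is
treated as a cell without the head.
\item If the center has a non-halting state, then the entry below it is not
$\bot$, and the next move does not take the head to a $\bot$.
\end{enumerate}
All windows of a framed table are legal. Conversely, suppose that all windows
of a framed array are legal. By 2, its first row is the initial configuration
for some word $x$. By 3 and 4 and induction, every further row is the next
configuration, with the head inside the array. By 4, the last row is halting.
So the array is a table for $x$.

\emph{Tiles.} Let $\mathcal T$ be the set of legal windows, each carrying the
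mark of its center, if there is one. Put $e(T)=\#$ if the entry to the right
of the center is $\bot$, and otherwise let $e(T)$ be the array formed by the
last two columns of $T$. Define $w(T)$, $s(T)$ and $n(T)$ in the same way,
from the entries to the left of, below and above the center, and from the
first two columns, the last two rows and the first two rows, respectively.

By 1, $n(T)=\#$ iff the whole top row of $T$ consists of $\bot$. If
$e(T)=w(T')\neq\#$, the top row of each of the two windows contains the top
middle entry of the other, so $n(T)=\#$ iff $n(T')=\#$. The other cases of (a)
are symmetric.

The windows of a framed table form a picture. Conversely, in a picture,
neighboring windows agree where they overlap, and by 1 a window on the
boundary has $\bot$ in all positions outside the rectangle. So every tile is
the window, at its position, of the framed array of centers. This array is
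then a table for some word, which we take as $x(\Pi)$. Now (b) and (c) follow
from the properties of $Z$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:rect}}
Let $D\models\Phi_{\mathcal T}$ and $\Root\in D$. Call the tuples of $D$ over
tile predicates \emph{cells}. A cell $g$ has the colors and the mark of its
predicate, and its \emph{name} is its first component $g[1]$. Since
$\nit{Row}$ is unary and $D$ is a set, (\ref{eq:name}) implies that different
cells have different names.

\emph{Neighbors.} It follows that the right-hand sides in (\ref{eq:match})
count at most one cell for each pair of constants. So (\ref{eq:match}) defines
a bijection $\rt$ from the cells with east color other than $\#$ to the cells
with west color other than $\#$. It also defines a bijection $\dn$ from the
cells with south color other than $\#$ to those with north color other than
$\#$. Both match the colors of the touching sides, and
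\[
\rt(g)[1]=g[2],\quad \rt(g)[3]=g[4],\quad
\dn(g)[1]=g[3],\quad \dn(g)[2]=g[4].
\]
If $\rt(\dn(g))$ and $\dn(\rt(g))$ are both defined, then both have the name
$g[4]$, so they are equal.

\emph{The rectangle.} By (\ref{eq:top}), exactly one cell $g_{1,1}$ has north
and west color $\#$. Put $g_{1,j+1}=\rt(g_{1,j})$ as long as this is defined.
The map $\rt$ is injective and $g_{1,1}$ is not in its range, so no cell is
repeated. Hence the sequence ends at some $g_{1,k}$ with east color $\#$. By
Lemma~\ref{lem:tiles}(a), all these cells have north color $\#$.

Suppose we have a row $g_{i,1},\dots,g_{i,k}$ with $g_{i,j+1}=\rt(g_{i,j})$,
whose first cell has west color $\#$ and whose last cell has east color $\#$.
By Lemma~\ref{lem:tiles}(a), either all its cells have south color $\#$, and
we stop, or none has. In the latter case put $g_{i+1,j}=\dn(g_{i,j})$. By the
same property, $g_{i+1,1}$ has west color $\#$, and $g_{i+1,j}$ has east color
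$\#$ iff $j=k$. Since $\rt$ and $\dn$ commute, $g_{i+1,j+1}=\rt(g_{i+1,j})$
for $j<k$. So the new row has the same properties. The process stops, because
$\dn$ is injective and $g_{1,1}$ is not in its range.

The predicates of the cells $g_{i,j}$ form a picture $\Pi(D)$. Its first row
is found in logspace by following $\rt$. The cells $g_{i,j}$ are pairwise
different, since, starting from $g_{i,j}$, the inverse of $\dn$ can be applied
exactly $i-1$ times, and the inverse of $\rt$ exactly $j-1$ times. Their set
$C$ is closed under $\rt$, $\dn$ and the inverses of these maps.

\emph{The conflict graph.} Equations (\ref{eq:name}) and
(\ref{eq:links})--(\ref{eq:top}) determine the tuples over the graph
predicates from the cells. A cell $g$ named $c$ contributes $\nit{Row}(c)$ and
$\nit{Col}(c)$. It contributes $\nit{Hor}(c,c')$ if $\rt(g)$ exists and is
named $c'$, and $\nit{Ver}(c,c')$ if $\dn(g)$ exists and is named $c'$. It
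contributes $\nit{Join}(c)$ if it has mark $\circ$, both $\nit{Stem}(c)$ and
$\nit{Tip}(c)$ if it has mark $\bullet$, and $\nit{Top}(c)$ if it is
$g_{1,1}$.

Let $W$ consist of $\Root$ and the tuples contributed by $C$. By the closure
of $C$, the tuples of $W$ mention only names of cells in $C$, and every tuple
over a graph predicate that mentions such a name is in $W$. Two conflicting
tuples share a constant, unless they are $\Root$ and the only
$\nit{Top}$-tuple. So no tuple of $W$ conflicts with a tuple outside $W$.
Therefore $D\in\CQA(\Root,\Sigma_0)$ iff $\Root$ is certain in the conflict
graph $H$ of $W$.

The graph $H$ has the form of Lemma~\ref{lem:trees}. The original vertices are
$\Root$ and the tuples over $\nit{Row}$, $\nit{Col}$ and $\nit{Tip}$. The
other tuples are links. The added edges are those between $\nit{Tip}(c)$ and
$\nit{Col}(c)$. Indeed, each column gives a path of $\nit{Col}$-tuples, and
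$\Root$ is attached to the first of these paths. Each row gives a path of
$\nit{Row}$-tuples with pendant $\nit{Tip}$-tuples. As the picture is proper,
this path is attached by a $\nit{Join}$-link to at most one column. So we have
a forest, with one tree for each column and one for each row without a
$\circ$.

A row without a $\circ$ has no $\bullet$, so its tree meets no added edge. A
$\bullet$ in column $v$ of a row with $\circ$ in column $u$ gives an added
edge between the trees of the distinct columns $u$ and $v$. The graph of the
trees is thus $G(\Pi(D))$, together with some isolated vertices. By
Lemma~\ref{lem:trees}, $\Root$ is certain in $H$ iff $1$ is certain in
$G(\Pi(D))$.

\emph{The converse.} Given a picture $\Pi$, choose distinct constants
$c_{i,j}$. For the tile $T$ in position $(i,j)$, take the cell
$T(c_{i,j},c_{i,j+1},c_{i+1,j},c_{i+1,j+1})$. These cells satisfy
(\ref{eq:match}), and exactly one of them has north and west color $\#$. Add
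$\Root$ and the tuples that the cells contribute. The resulting instance $D$
satisfies $\Phi_{\mathcal T}$, has $\Pi(D)=\Pi$, and is computable in
logspace.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:count}}
Take $G_x$ from Lemma~\ref{lem:graph} and $\mathcal T$ from
Lemma~\ref{lem:tiles}. Let $D\models\Phi_{\mathcal T}$ with $\Root\in D$, and
put $x=x(\Pi(D))$. The graphs $G(\Pi(D))$ and $G_x$ both contain vertex $1$
and differ only in isolated vertices. So, by Lemma~\ref{lem:rect},
$D\in\CQA(\Root,\Sigma_0)$ iff $x\in L$.

To reduce from $L$, compute a picture for $x$ and then an instance for this
picture. To reduce to $L$, check whether $D\models\Phi_{\mathcal T}$ and
$\Root\in D$. This takes logarithmic space, because only the projections that
occur in $D$ have to be counted. Answer \emph{no} if the check fails, and
output $x(\Pi(D))$ otherwise.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:block}}
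Let $a,b,r,t$ be the counts of $X$. Then
\begin{align*}
Y^1(X)&=a+\min(b,1)+t, & Y^0(X)&=Y^1(X)-[a\geq3\wedge b\geq1],\\
N^1(X)&=\min(a,1)+b+r, & N^0(X)&=N^1(X)-[a\geq1\wedge b+r\geq2].
\end{align*}
Indeed, a largest admitted subset is selecting exactly when the bracket is
$1$. In that case it stops being selecting when we remove its single
$\mathsf b$-tag, for $Y$, or its single $\mathsf a$-tag, for $N$.

(a) There are two ways for $X$ not to be regular. First, let $r\geq1$ and
$a+t\leq4$. To any subset of $X$ admitted by $Y$ we can add an
$\mathsf r$-tag of $X$. The result is admitted by clause (iii) of $I$, and it
is selecting iff the original subset was. So $I^i(X)>Y^i(X)$ for both $i$.

Second, let $b=2$ and $a\leq3$. Then $Y^1(X)=a+1+t$ and
$Y^0(X)=\min(a,2)+1+t$. The set $X$ without its $\mathsf r$-tags is admitted
by clause (ii), and has size $a+2+t$. If we keep only $\min(a,2)$ of its
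$\mathsf a$-tags, we get an admitted, non-selecting set of size
$\min(a,2)+2+t$.

(b) Clause (i) gives $I^i(X)\geq Y^i(X)$. For the converse, let
$X'\subseteq X$, with counts $a',b',r',t'$, be admitted by $I$ and not by $Y$.

If $X'$ satisfies clause (ii), then $b'=2$. By regularity $a=4$, so
$Y^i(X)=4+t+i$. We have $|X'|\leq3+2+t=Y^1(X)$. If $X'$ is not selecting, then
$a'\leq2$ and $|X'|\leq4+t=Y^0(X)$.

If $X'$ satisfies clause (iii), then $r'=1$. By regularity $a=4$ and $t=1$, so
$Y^0(X)=5$ and $Y^1(X)=5+\min(b,1)$. We have $|X'|\leq5+b'\leq Y^1(X)$. If
$X'$ is not selecting, then $b'=0$ or $a'\leq2$, and in both cases
$|X'|\leq5$.

(c) The values for full and for negligible sets follow from the formulas. Let
$X$ be any other regular set. There are three cases.
\begin{enumerate}
\item $a\leq3$. Then $b\leq1$ and $r=0$, and, since $X$ is not negligible,
$a\geq2$ or $t=1$. Hence, for both $i$,
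\[
N^i(X)\leq\min(a,1)+b<\min(a,2)+b+t\leq Y^0(X)\leq Y^i(X).
\]
\item $a=4$ and $r=0$. Then $N^i(X)\leq3<4\leq Y^i(X)$.
\item $a=4$ and $r\geq1$. Then $t=1$, and $b+r\leq4$ because $X$ is not full.
We get $N^0(X)\leq4<5=Y^0(X)$. If $b\geq1$, then $N^1(X)\leq5<6=Y^1(X)$. If
$b=0$, then $N^1(X)=1+r\leq4<5=Y^1(X)$.
\end{enumerate}
In each case the inequality is strict for both values of $i$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:values}}
For each rule $M$ we claim that
\begin{equation}\label{eq:value}
\mu_M(D)=\max_J\ \sum_f M^{[f\in J]}(D_f).
\end{equation}
Here $J$ ranges over the instances of $\mathcal D$ that satisfy $\Sigma$ and,
if $M=N$, do not contain $Q$. The sum is over all ground atoms $f$, and empty
blocks contribute $0$. For $\leq$, given $S\subseteq D$ in $\K_M$, take
$J=\nit{sel}_M(S)$. For $\geq$, given $J$, choose in each block a subset that
attains $M^{[f\in J]}(D_f)$. The atoms selected in this way form a subset of
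$J$, so the resulting instance is in $\K_M$.

(a) By Lemma~\ref{lem:block}(a,b), for every $J$ the sum for $I$ is at least
the sum for $Y$. If all blocks are regular, the sums are equal for every $J$.
If some block is not regular, the inequality is strict for every $J$, and in
particular for one that attains $\mu_Y(D)$.

(b) Let $p_{\bar c}$ and $q_{\bar c}$ be the numbers of left and of right
tuples of $D$ with projection $\bar c$. Let $D'$ be $D$ without its left and
right tuples. The instances in $\K_Y$ have no left tuples, and membership in
$\K_Y$ does not depend on the tuples with tag $\mathsf t$. Hence
$\mu_Y(D)=\mu_Y(D')+\sum_{\bar c}q_{\bar c}$. In $\K_\varphi$ we can keep, for
each $\bar c$ independently, either the left or the right tuples with
projection $\bar c$. Hence
$\mu_\varphi(D)=\mu_Y(D')+\sum_{\bar c}\max(p_{\bar c},q_{\bar c})$, and the
claim follows.

(c) Every $J$ allowed for $N$ in (\ref{eq:value}) is allowed for $Y$. By
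Lemma~\ref{lem:block}(c), the sum for $N$ is at most the sum for $Y$. It is
smaller for every $J$ if some block is neither full nor negligible. Suppose
that there is no such block, and let $\kappa$ be $5|D^*|$ plus the total size
of the negligible blocks. Both sums are then equal to $\kappa+|J\cap D^*|$.
Therefore
\[
\mu_Y(D)=\kappa+\mu_\Sigma(D^*),\qquad
\mu_N(D)=\kappa+\mu_\Sigma(D^*\smallsetminus\{Q\}).
\]
These numbers are equal iff $D^*\notin\CQA(Q,\Sigma)$.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:elim}}
\emph{The constraints.} Call a class \emph{definable} if it is the class of
instances that satisfy some finite set of pure denial constraints. Definable
classes are clearly closed under intersection. They are also closed under
union. Given $\Sigma_1$ and $\Sigma_2$, take all constraints
$\neg(\psi_1\wedge\psi_2)$ with $\neg\psi_1\in\Sigma_1$ and
$\neg\psi_2\in\Sigma_2$, after renaming their variables apart. An instance
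violates the new set iff it violates both $\Sigma_1$ and $\Sigma_2$.

For each rule $M$, the admitted sets are closed under subsets, the selecting
sets are closed under supersets, and the empty set is admitted and not
selecting. For an atom $A=R(\bar x)$, write $A^X$ for
$\bigwedge_{\tau\in X}R^\tau(\bar x)$. Then $\K_M$ is defined by:
\begin{itemize}
\item $\neg(R(\bar x)^X)$, with distinct variables $\bar x$, for each
predicate $R$ and each set $X$ that is not admitted;
\item $\neg(A_1^{X_1}\wedge\dots\wedge A_m^{X_m})$, for each constraint
$\neg(A_1\wedge\dots\wedge A_m)$ in $\Sigma$ and all selecting sets
$X_1,\dots,X_m$;
\item if $M=N$, also $\neg(Q^X)$ for each selecting set $X$.
\end{itemize}
To define $\K_\varphi$, take the constraints for $\K_Y$ and drop those that
mention a predicate of the left tuples. Then, for each $R$ on the left and
each $R'$ on the right of $\varphi$, add
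$\neg(R^{\mathsf r_1}(\bar x)\wedge {R'}^{\mathsf t}(\bar y))$. Here the
variables in corresponding listed positions are identified, and all other
variables are distinct. The conditions $\Yes\notin S$ and $\No\notin S$ are
one-atom denial constraints. By the closure properties, $\K$ is defined by a
set $\IC$, and all these steps are effective.

\emph{The reductions.} Let $D$ be an instance with $\Yes\in D$. A largest
subset of $D$ in $\K$ that contains $\Yes$ has size $\mu_Y(D^\circ)+1$. A
largest one that does not contain $\Yes$ has size
\[
\max\bigl(\{\mu_Y(D^\circ),\ \mu_N(D^\circ)+[\No\in D],\ \mu_I(D^\circ)\}
\cup\{\mu_\varphi(D^\circ):\varphi\in\Phi\}\bigr).
\]
We have $D\in\CQA(\Yes,\IC)$ iff this maximum is at most $\mu_Y(D^\circ)$. By
Lemma~\ref{lem:values}, the following procedure is correct for every $D$.
\begin{enumerate}
\item Answer \emph{no} if $\Yes\notin D$, or some block of $D^\circ$ is not
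regular, or $D^\circ$ does not pass some $\varphi\in\Phi$.
\item Otherwise, answer \emph{yes} if $\No\notin D$, or some block is neither
full nor negligible.
\item Otherwise, $D\in\CQA(\Yes,\IC)$ iff $(D^\circ)^*\in\CQA(Q,\Sigma)$.
Output $(D^\circ)^*$.
\end{enumerate}
In step 3, the tags $\mathsf r_1$ and $\mathsf t$ occur exactly in the full
blocks. Since $D^\circ$ passes every $\varphi$, the output satisfies $\Phi$.
The procedure only inspects blocks and counts tuples, so it runs in logspace.
This proves $\CQA(\Yes,\IC)\leq\CQA(Q,\Sigma\mid\Phi)$.

Conversely, map an instance $D_0$ of $\mathcal D$ to the instance $D$ that
consists of $\Yes$, $\No$ and the ten tagged copies of every tuple of $D_0$.
All its blocks are full or empty. If $D_0\not\models\Phi$, step 1 answers
\emph{no}. If $D_0\models\Phi$, step 3 outputs $D_0$. So $D\in\CQA(\Yes,\IC)$
iff $D_0\in\CQA(Q,\Sigma\mid\Phi)$.
\end{proofof}

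\begin{proofof}{Lemma \ref{lem:poss}}
Add nullary predicates $\Yes'$ and $\nit{Pos}$. Let $\IC'$ consist of $\IC$, a
copy of $\IC$ with $\Yes$ replaced by $\Yes'$, and the constraints
$\neg(\nit{Pos}\wedge\Yes)$ and $\neg(\nit{Pos}\wedge\Yes')$.

An instance without $\nit{Pos}$ is negative. Let $\nit{Pos}\in D$, let
$D_0=D\smallsetminus\{\nit{Pos},\Yes,\Yes'\}$, and let
$k=|D\cap\{\Yes,\Yes'\}|$. Put $u=\mu_{\IC}(D_0)$, and let $v\leq u$ be the
largest size of a set $S\subseteq D_0$ with $S\cup\{\Yes\}\models\IC$. A
largest consistent subset of $D$ with $\nit{Pos}$ has size $u+1$. A largest
one without $\nit{Pos}$ has size $\max(u,v+k)$. So $\nit{Pos}$ is in no
C-repair iff $k=2$ and $v=u$. Moreover, $v=u$ iff
$D_0\cup\{\Yes\}\in\CQA(\Yes,\IC)$.

This reduces $\PQA(\nit{Pos},\IC')$ to the complement of $\CQA(\Yes,\IC)$. In
the other direction, an instance without $\Yes$ is in the complement, and to
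an instance with $\Yes$ we add $\Yes'$ and $\nit{Pos}$.
\end{proofof}

\begin{proofof}{Lemma \ref{lem:slice}}
All atoms of a constraint in $\IC^+$ share a variable, so the constraint is
connected. It is clearly pure. For an instance $D$ of the new schema and a
constant $d$, let the \emph{slice} of $D$ at $d$ consist of the tuples with
first component $d$, with this component removed. An instance satisfies
$\IC^+$ iff each of its slices satisfies $\IC$. So the C-repairs of $D$ are
obtained by choosing a C-repair of each slice independently. Hence $Q(c)$ is
in all, or in some, C-repairs of $D$ iff the same is true of $Q$ for the slice
at $c$. One reduction extracts this slice, and the other prefixes $c$ to every
tuple.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Assume (a). Proposition~\ref{prop:count}, Proposition~\ref{prop:elim} and
Lemma~\ref{lem:slice}, applied in this order, give (c). The arities are at
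most four before the last step, and between one and five after it. To get (d),
apply the two propositions to the complement of $L$, and then apply
Lemmas~\ref{lem:poss} and~\ref{lem:slice}. The hypothesis of
Lemma~\ref{lem:poss} holds because $\emptyset\in\K_Y$. In both cases the
resulting problem is nontrivial: the empty instance is negative, and the
instance that contains only the query atom is positive. So all the reductions
can be taken to be many-one.

Clearly (c) implies (b). Finally, for every first-order sentence $Q$ and every
finite set $\IC$ of denial constraints, $\CQA(Q,\IC)$ and $\PQA(Q,\IC)$ are in
$\Th$. Indeed, binary search finds $\mu_{\IC}(D)$ with logarithmically many
calls to an $\nit{NP}$ oracle. One more call asks for a consistent subset of
this size in which $Q$ is false, or true, respectively. Since $\Th$ is closed
under logspace reductions, each of (b) and (d) implies (a).
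\end{proofof}

\begin{proofof}{Corollary \ref{cor:degrees}}
Each of the listed classes is contained in $\Th$ and has a nontrivial
logspace-complete language. Graph isomorphism is in $\nit{NP}$. Ladner's
theorem \cite{ladner} states that, if $P\neq\nit{NP}$, some language in
$\nit{NP}$ is neither in $P$ nor $\nit{NP}$-complete. Apply
Theorem~\ref{thm:main} to these languages.
\end{proofof}

\begin{proofof}{Corollary \ref{cor:undec}}
Fix a $\Th$-complete language $L$ and its graphs $G_x$. Let $G^U_x$ be $G_x$
if $U$ halts on the empty input within $\log(|x|+2)$ steps, and let it be the
single edge $\{1,2\}$ otherwise. A logspace machine for $x\mapsto G^U_x$ can
be computed from $U$. From this machine we can compute the tiles of
Lemma~\ref{lem:tiles}, and then $Q$ and $\IC$ by Proposition~\ref{prop:elim}
and Lemma~\ref{lem:slice}. By the proof of Proposition~\ref{prop:count},
$\CQA(Q,\IC)\equiv L_U$, where $L_U=\{x: 1\text{ is certain in }G^U_x\}$.

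If $U$ halts, then $L_U$ differs from $L$ on finitely many words, so it is
$\Th$-complete. Otherwise $L_U$ is empty, and the reduction to $L_U$ decides
$\CQA(Q,\IC)$ in logspace. If $P\neq\nit{NP}$, no $\Th$-complete problem is in
$P$. A decision procedure for either property would then solve the halting
problem.
\end{proofof}

\begin{proofof}{Proposition \ref{prop:size}}
Book \cite{book} proved that $\mathrm{E}\neq\mathrm{NE}$ iff there is a
language $L\subseteq\{1\}^*$ in $\nit{NP}\smallsetminus P$. Take such an $L$.
It suffices to show that, if $\nit{Size}(\IC)$ reduces to $L$ by a
polynomial-time function $h$, then $\nit{Size}(\IC)\in P$.

Given $(D,k)$, search depth first through the tree with root $D$ in which the
children of a node $S$ are the sets $S\smallsetminus\{f\}$ for $f\in S$. Keep
a list of words known not to be in $L$. At a node $S$, accept if
$S\models\IC$ and $|S|\geq k$. Otherwise, skip $S$ if $h(S,k)$ is on the list
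or is not in $\{1\}^*$. In the remaining case \emph{expand} $S$: search its
children and, if this does not lead to acceptance, add $h(S,k)$ to the list.

At a node that is not accepted, $\mu_{\IC}(S)\geq k$ iff the same holds for
some child. By induction, the list contains only words outside $L$, and the
search is correct. If two expanded nodes have the same value of $h$, then the
later one is reached before the earlier one is finished, so it is a descendant
of the earlier one. Thus at most $|D|+1$ nodes are expanded for each value.
These values are words in $\{1\}^*$ of polynomial length, so there are only
polynomially many of them, and the search takes polynomial time.
\end{proofof}

\end{document}
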